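# Few References, No Bias: Recombined Velocity for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-sample targets such as Stable Velocity Matching aim to keep flow matching unbiased while dividing its variance by the number $n$ of reference samples. In dimension $d$, they can need exponentially many references. We show that for data with local structure, a number independent of $d$ suffices, provided that the references are cut apart and recombined. For Markov random fields on a known graph of bounded degree, we identify the unbiased target of least variance and determine its time-integrated variance. This is $\Theta(d/n)$ at every positive temperature, both for finite alphabets and for polynomial potentials on $\mathbb R^d$. With hard constraints, the worst case is $\Theta(d\log n/n)$. A crossover algorithm running in time $O(nd)$ achieves the factor $1/n$ at every timestep whenever the posteriors mix rapidly. Without mixing, linear time still gives vanishing variance per coordinate on grids, but a polynomial rate in polynomial time would imply $\mathsf{SZK}\subseteq\mathsf{BPP}$. Finally, a signed form of recombination is exactly unbiased for hidden Markov models with arbitrary bounded emissions, and has variance $d\,n^{-1+o(1)}$ on well-conditioned ones.

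## 1 Introduction

Conditional flow matching (CFM) learns a velocity field by regression on a random target (Lipman et al., 2022; Liu et al., 2022). The target has the right conditional mean, but its variance is typically proportional to the dimension.

Yang et al. (2026), building on Xu et al. (2023), propose Stable Velocity Matching (StableVM) as a remedy. It averages the conditional velocities of $n$ references with posterior weights. They prove that it is unbiased and derive an asymptotic variance bound of order $1/n$. The guarantee one would want from such a method is

$$\text{no bias},\qquad \mathcal V(t)\le \frac Cn\,\mathcal V_{\rm CFM}(t),\qquad C\text{ independent of the dimension}. \tag{1}$$

StableVM does not satisfy (1). In high dimension, its weights collapse onto the reference that generated the input (Biroli et al., 2024; Bertrand et al., 2025). A batch cannot contain a second copy of a whole image. It can, however, contain many copies of each small patch. The difficulty is to use those patches without bias when their joint law is unknown.

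We solve this problem for Markov random fields and hidden Markov models. Our contributions are as follows.

- **The optimal variance.** We determine, up to constants, the least integrated variance of an unbiased target for a Markov random field (Theorems 1–3). No mixing or correlation decay is assumed.
- **Linear-time targets.** We achieve (1) at the cost of StableVM when the posteriors mix rapidly (Theorem 4). For arbitrary fields on grids, we give a slower dimension-free rate and a computational obstruction to polynomial rates (Theorem 5).
- **Hidden variables.** We use determinants to build unbiased targets with nearly the rate $1/n$ for hidden Markov models (Theorem 6). We also show that a conditioning assumption is necessary (Theorem 7).

## 2 Preliminaries

**Flow Matching.** Let $q$ be a law on $\mathbb R^d$ with finite second moment. For independent $x_0\sim q$ and $\varepsilon\sim\mathcal N(0,I)$, set $x_t=(1-t)x_0+t\varepsilon$, where $0<t<1$. The conditional and marginal velocities are

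$$v_t(x_t\mid x_0)=\frac{x_t-x_0}{t},\qquad v_t^q(x_t)=\frac{x_t-m(x_t)}{t},\qquad m(x_t)=\mathbb E[x_0\mid x_t].$$

The posterior of $x_0$ is proportional to $q(dz)\prod_u w_u(z_u)$, where

$$w_u(b)\propto\exp\big(-(x_{t,u}-(1-t)b)^2/2t^2\big).$$

**Unbiased Rules.** A *rule* receives $t$ and independent references $X^1,\dots,X^n\sim q$. Without knowing $q$, it returns a random input $x_t$ and an integrable target $U$. Both may depend on all references in any way.

The rule is *unbiased on a class* $\mathcal Q$ if, for every $q\in\mathcal Q$, its input has the law of the interpolant and $\mathbb E[U\mid x_t]=v_t^q(x_t)$. Its variance and integrated variance are

$$\mathcal V(t)=\mathbb E\|U-v_t^q(x_t)\|^2,\qquad \mathcal W=\int_0^1\frac{1-t}{t}\,\mathcal V(t)\,dt .$$

When $\mathcal V(t)$ is finite, the rule's population loss differs from the CFM loss by a constant. The weight in $\mathcal W$ is the usual likelihood weighting.

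**Variance of CFM and StableVM.** Write $H$ for entropy and $I$ for mutual information, in nats. The following is a consequence of the I-MMSE formula. All proofs are in Appendix A.

**Proposition 1.** *Let $S$ be a random vector, with $\varepsilon$ independent of $(x_0,S)$, and let $\hat q$ be the law of $x_0$ given $S$. The target $U=v_t^{\hat q}(x_t)$ satisfies*

$$\mathbb E[U\mid x_t]=v_t^q(x_t),\qquad \mathcal W=I(x_0;S).$$

*If $\hat q$ always has at most $n$ atoms, then*

$$\mathcal V(t)\ge\mathcal V_{\rm CFM}(t)-\frac{2\log n}{(1-t)^2}. \tag{2}$$

CFM is the case $S=x_0$. StableVM is the case where $S$ is the unordered batch and $\hat q$ is its empirical law. By (2), StableVM needs $e^{\Omega(d)}$ references to halve a variance of order $d$ at a fixed $t$.

**Markov Random Fields.** Let $G$ be a known graph on $\{1,\dots,d\}$ with maximum degree at most $\Delta$. We write $\mathcal Q_G$ for either of the following classes.

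1. *Finite-alphabet fields.* Fix $\mathcal A\subset\mathbb R$ of size $a\ge2$. The class consists of all laws $q(z)\propto\prod_C\psi_C(z_C)$ on $\mathcal A^d$, where $C$ ranges over cliques and $\psi_C\ge0$. Zeros of $\psi_C$ are *hard constraints*. Fix a symbol $o\in\mathcal A$. The *features* are the indicators $\mathbf 1\{z_C=b\}$ for nonempty cliques $C$ and $b\in(\mathcal A\setminus\{o\})^C$.
2. *Polynomial fields.* Fix an even degree $k\ge2$. The features are the nonconstant monomials of degree at most $k$ whose variables form a clique. The class consists of all densities on $\mathbb R^d$ with finite second moment whose logarithm is an affine function of the features. This includes Gaussian graphical models and lattice $\varphi^4$ models.

Let $f(z)\in\mathbb R^p$ be the feature vector. In both cases, $d\le p\le Cd$, with $C$ depending only on $\Delta$ and on $a$ or $k$.

A field is *$B$-regular* if $q\propto e^{\theta\cdot f}$ with $\|\theta\|_\infty\le B$ and, in the polynomial case, $\max_u\mathbb E z_u^{2k}\le B$. Since $B$ is arbitrary, critical and low-temperature fields are allowed.

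## 3 Variance Reduction by Recombination

### 3.1 Recombined Velocity Matching: The Optimal Target

Suppose two references agree on the boundary of a region. Exchanging their interiors leaves the probability of the batch unchanged under every field on $G$. More generally, that probability depends only on

$$S_n=\sum_{i=1}^n f(X^i).$$

Hence the law of the batch given $S_n$ does not depend on $q$. For finite alphabets, it is uniform over all batches with the observed clique counts.

**Recombined Velocity Matching (RVM).** Let $\hat q$ be the law of the first member of a batch drawn from this conditional distribution. Draw $x_0\sim\hat q$, form $x_t$, and return $U=v_t^{\hat q}(x_t)$.

For a finite alphabet and a graph without edges, $\hat q$ is the product of the empirical marginals. In general its support can be exponentially larger than the batch, so (2) no longer applies. The classical Lehmann–Scheffé argument identifies RVM as the best rule.

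**Theorem 1.** *RVM is unbiased on $\mathcal Q_G$. Every rule with $n$ references that is unbiased on $\mathcal Q_G$ satisfies $\mathcal V(t)\ge\mathcal V_{\rm RVM}(t)$ for all $q\in\mathcal Q_G$ and all $t$.*

**Variance of RVM.** Our main theorem determines this optimum, including when $n$ is far smaller than the number of unknown parameters.

**Theorem 2.** *There are $c,C,n_0>0$, depending only on $\Delta$, $B$, and $a$ or $k$, such that every $B$-regular field satisfies*

$$c\,\frac dn\ \le\ \mathcal W_{\rm RVM}\ \le\ C\,\frac dn\qquad\text{for all }d\ge1,\ n\ge n_0 .$$

For comparison, $\mathcal W_{\rm StableVM}\ge H(q)-\log n\ge cd-\log n$ on regular finite-alphabet fields. On polynomial fields, $\mathcal W_{\rm StableVM}$ is infinite.

The proof shows that $S_n$ has entropy $\frac p2\log n+O(p)$, uniformly in the dimension. It resamples one site at a time across all references, which avoids any need for correlation decay.

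Hard constraints change the rate by exactly one logarithm.

**Theorem 3.** *(a) Every finite-alphabet field satisfies $\mathcal W_{\rm RVM}\le p\log(n+1)/n$.*

*(b) There are universal $c,n_1>0$ such that the following holds. If $a\ge4$, $n\ge n_1$, and $G$ is a square grid of side at least $n$, then some field on $G$ has $\mathcal W_{\rm RVM}\ge c\,d\log n/n$.*

**Extension to Misspecified Data.** On a finite alphabet, RVM can be run on any data. It then learns a recombined law, whose discrepancy is controlled by the distance from the data to the model.

**Proposition 2.** *Let $q$ be any law on $\mathcal A^d$, and put $\bar q=\mathbb E\hat q$. RVM is unbiased for the flow of $\bar q$, which has the same clique marginals as $q$. For every $q'\in\mathcal Q_G$,*

$${\rm KL}(\bar q\,\|\,q')\le{\rm KL}(q\,\|\,q'),\qquad \mathcal W\le{\rm KL}(q\,\|\,q')+\frac{p\log(n+1)}n,$$

*where $\mathcal W$ is measured around $v_t^{\bar q}$.*

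### 3.2 Crossover Targets: Recombination in Linear Time

RVM averages over a very large set of batches. For finite alphabets, Algorithm 1 replaces this average with one pass over the references. Here $\partial u$ denotes the neighbours of $u$.

---

**Algorithm 1** Crossover Velocity Matching

**Require:** References $X^1,\dots,X^n$; time $t$; a partition of the sites into $\Delta+1$ independent sets.

1. Set $x_t=(1-t)X^1+t\varepsilon$ and $z^1=X^1$.
2. For $i=2,\dots,n$:
   - Set $z^i=z^{i-1}$ and choose one of the independent sets $J$ uniformly.
   - For each $u\in J$ with $X^i_{\partial u}=z^{i-1}_{\partial u}$, independently set $z_u^i=X_u^i$ with probability $\dfrac{w_u(X_u^i)}{w_u(X_u^i)+w_u(z_u^{i-1})}$.
3. Return $x_t$ and $U=\frac1n\sum_i v_t(x_t\mid z^i)$.

---

The algorithm takes $O(\Delta nd)$ operations and never estimates a potential. Say that a law $\mu$ has *Glauber gap* at least $\gamma\in(0,1]$ if, for all functions $F$,

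$$\gamma\operatorname{Var}_\mu F\le\sum_u\mathbb E_\mu\operatorname{Var}_\mu(F\mid z_{-u}).$$

**Theorem 4.** *Algorithm 1 is unbiased on all finite-alphabet fields on $G$. Suppose that all single-site conditional probabilities of $q$ are at least $\kappa>0$, and that its posteriors at time $t$ have Glauber gap at least $\gamma$. Then*

$$\mathcal V(t)\le\frac{8(\Delta+1)^3}{\gamma\,\kappa^{\Delta+1}}\cdot\frac{\mathcal V_{\rm CFM}(t)}n .$$

This is the guarantee (1). For example, consider an Ising model $q(z)\propto\exp(\frac12z^\top Az+h\cdot z)$ with $\lambda_{\max}(A)-\lambda_{\min}(A)\le1-\gamma$. It has Glauber gap at least $\gamma$ for every $h$ (Eldan et al., 2022). Conditioning on $x_t$ changes only $h$, so the theorem applies at every timestep.

Without mixing, a dimension-free reduction is still possible on grids, but a polynomial rate is unlikely. Call a rule *polynomial-time* if its output can be computed to $b$ bits in time ${\rm poly}(n,d,b)$ from the references, the bits of $t$, and random bits.

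**Theorem 5.** *Let $G$ be a square grid.*

*(a) For $n\ge2$, an unbiased rule using $O(nd)$ operations has $\mathcal W\le C_a\,d/\sqrt{\log n}$ on every finite-alphabet field.*

*(b) There is a fixed alphabet with the following property. If a polynomial-time rule has $\mathcal W\le{\rm poly}(d)\,n^{-c}$ on all fields on all square grids, for some $c>0$, then $\mathsf{SZK}\subseteq\mathsf{BPP}$.*

Here $\mathsf{SZK}$ is the class of problems with statistical zero-knowledge proofs. It contains quadratic residuosity.

### 3.3 Signed Recombination: Hidden Variables

With hidden variables, agreement on a visible boundary no longer justifies an exchange. We use a rank constraint instead.

Let $\mathcal H_r$ be the class of hidden Markov models of length $d$ with $r$ states. The hidden chain $h_1,\dots,h_d$ has transition matrices $T_j$. Each $z_j$ is drawn from an arbitrary law on $[-1,1]$ depending on $(j,h_j)$.

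Fix a measurable probe $\phi:[-1,1]\to[-1,1]^r$ with linearly independent components, such as $(1,b,\dots,b^{r-1})$. Put $O_j(h,s)=\mathbb E[\phi_s(z_j)\mid h_j=h]$. A model is *$\kappa$-conditioned* if all initial and transition probabilities, and all singular values of each $T_j$ and $O_j$, are at least $\kappa$.

**Theorem 6.** *Fix $r$ and $\phi$. There is a rule using $O(nd)$ operations that is unbiased on all of $\mathcal H_r$. On every $\kappa$-conditioned model, it satisfies*

$$\mathcal V(t)\le d\,n^{-1+o(1)}\qquad(d\ge n,\ t\ge t_0>0).$$

*The term $o(1)$ tends to zero as $n\to\infty$ and depends only on $n,r,\kappa,t_0$.*

The reason is that a window interacts with the rest of the sequence through an $r\times r$ matrix. Any $r^2+1$ functions of the window therefore have a linear combination with posterior mean zero. Its coefficients are determinants, so independent references estimate them without bias.

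The last theorem explains the hypotheses. Conditioning cannot be dropped from Theorem 6, and Theorem 2 does not extend to unrestricted interactions between real variables.

**Theorem 7.** *Fix $t$, and let $q$ be uniform on $[-1,1]^d$. Suppose a rule is unbiased on $\mathcal H_2$, or on all Markov chains with states in $[-1,1]$. There is $c_t>0$ such that, for all large $d$ and all $n\le e^{c_td}$, its variance at $q$ satisfies $\mathcal V(t)\ge c_td$.*

## 4 Related Works

**Variance Reduction for Diffusion and Flow Models.** Stable target fields (Xu et al., 2023), nearest-neighbour estimators (Niedoba et al., 2024) and StableVM all reweight whole references. The collapse of such weights is documented by Biroli et al. (2024), Bertrand et al. (2025) and Shlenskii et al. (2026), and (2) is a simple quantitative form of it. Target score matching requires the data score (De Bortoli et al., 2024). Bootstrapped targets inherit the error of a learned model (Kumar et al., 2025). Kamb and Ganguli (2025) use patchwise posterior means to describe convolutional models, but these generally differ from the true posterior mean. We know of no earlier exactly unbiased, sample-based target with a dimension-free variance reduction for these classes.

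**Conditional Resampling and Other Tools.** The law $\hat q$ is the classical Rao–Blackwell estimator of a distribution. Resampling given a sufficient statistic underlies exact tests (Diaconis and Sturmfels, 1998) and conditional knockoffs (Huang and Janson, 2020). Exchanges between replicas appear in spin-glass simulation (Houdayer, 2001).

Our proofs borrow the monotonicity of entropy increments (Kaimanovich and Vershik, 1983), the conditioning argument of Csiszár (1984), and random coin weighing (Erdős and Rényi, 1963). Theorem 4 uses the detectability lemma and its converse (Anshu et al., 2016; Gao, 2015). Theorem 6 starts from the observable operators of Hsu et al. (2012). Theorem 7 is in the spirit of Liu and Brown (1993) on unbiased estimation at singular points.

## 5 Conclusion

Exactly unbiased flow matching targets can have small variance per coordinate with a number of references independent of the dimension. For Markov random fields, the optimal rate is $1/n$ at every positive temperature and $\log n/n$ in the worst case. Linear-time rules attain or nearly attain $1/n$ for rapidly mixing fields and well-conditioned hidden Markov models.

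These results require a known graph or a known number of hidden states, and their constants grow quickly with the degree. They concern the training target, and we have not tested their effect on network optimization. Hidden fields on two-dimensional grids remain open.

## References

- Anshu, Arad, Vidick (2016). Simple proof of the detectability lemma and spectral gap amplification. *Phys. Rev. B*.
- Bertrand, Gagneux, Massias, Emonet (2025). On the closed-form of flow matching: Generalization does not arise from target stochasticity. *NeurIPS*.
- Biroli, Bonnaire, De Bortoli, Mézard (2024). Dynamical regimes of diffusion models. *Nat. Commun.*
- Csiszár (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*
- De Bortoli, Hutchinson, Wirnsberger, Doucet (2024). Target score matching. Preprint.
- Diaconis, Sturmfels (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*
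- Eldan, Koehler, Zeitouni (2022). A spectral condition for spectral gap. *Probab. Theory Relat. Fields*.
- Erdős, Rényi (1963). On two problems of information theory. *Publ. Math. Inst. Hung. Acad. Sci.*
- Gao (2015). Quantum union bounds for sequential projective measurements. *Phys. Rev. A*.
- Goldreich, Vadhan (1999). Comparing entropies in statistical zero knowledge with applications to the structure of SZK. *CCC*.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Houdayer (2001). A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *Eur. Phys. J. B*.
- Hsu, Kakade, Zhang (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*
- Huang, Janson (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.*
- Kaimanovich, Vershik (1983). Random walks on discrete groups: Boundary and entropy. *Ann. Probab.*
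- Kamb, Ganguli (2025). An analytic theory of creativity in convolutional diffusion models. *ICML*.
- Kumar, Nagaraj, Sarkar (2025). Dimension-free score matching and time bootstrapping for diffusion models. arXiv:2502.10354.
- Lehmann, Romano (2005). *Testing Statistical Hypotheses*, 3rd ed.
- Lipman, Chen, Ben-Hamu, Nickel, Le (2022). Flow matching for generative modeling. arXiv:2210.02747.
- Liu, Brown (1993). Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.*
- Liu, Gong, Liu (2022). Flow straight and fast. arXiv:2209.03003.
- Niedoba et al. (2024). Nearest neighbour score estimators for diffusion generative models. *ICML*.
- Shlenskii, Varlamov, Buzun, Korotin (2026). Unlocking the duality between flow and field matching. arXiv:2602.02261.
- Xu, Tong, Jaakkola (2023). Stable target field for reduced variance score estimation in diffusion models. *ICLR*.
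- Yang et al. (2026). Fast to train, fast to sample: Stable velocity for flow matching. See also *Stable Velocity: A Variance Perspective on Flow Matching*, arXiv:2602.05435.

## A Proofs

Constants $c,C$ may change between lines. They depend only on the parameters allowed in the statement being proved.

### A.1 The Information Identity (Proposition 1)

Put $\lambda=(1-t)^2/t^2$ and $Y_\lambda=x_t/t=\sqrt\lambda\,x_0+\varepsilon$. Let $e(\lambda)$ and $e_S(\lambda)$ be the minimum mean-square errors for $x_0$ given $Y_\lambda$ and given $(Y_\lambda,S)$.

Since $U=\mathbb E[v_t(x_t\mid x_0)\mid x_t,S]$, the tower property gives unbiasedness. Orthogonality gives $t^2\mathcal V(t)=e-e_S$ and $t^2\mathcal V_{\rm CFM}(t)=e$.

The I-MMSE formula states that $I(x_0;Y_\Lambda)=\frac12\int_0^\Lambda e\,d\lambda$ for square-integrable $x_0$ (Guo et al., 2005). Applying it also conditionally on $S$ yields

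$$\frac12\int_0^\Lambda(e-e_S)\,d\lambda=I(x_0;Y_\Lambda)-I(x_0;Y_\Lambda\mid S)=I(S;Y_\Lambda).$$

As $\Lambda\to\infty$, this tends to $I(S;x_0)$ by data processing and lower semicontinuity. Since $\frac12t^2|d\lambda|=\frac{1-t}t\,dt$, the left side tends to $\mathcal W$.

Finally, $e_S$ is nonincreasing. If $\hat q$ has at most $n$ atoms, then $\lambda e_S(\lambda)\le2I(x_0;Y_\lambda\mid S)\le2\log n$, which is (2). ∎

### A.2 Proof of Optimality (Theorem 1)

For $q\in\mathcal Q_G$, the pair $(x_0,S_n)$ in RVM has the law of $(X^1,S_n)$. Proposition 1 gives unbiasedness and

$$\mathcal W_{\rm RVM}=I_n:=I(X^1;S_n). \tag{3}$$

Let $(x_t,U)$ be the output of RVM and $(x_t',U')$ that of another unbiased rule. For bounded measurable $\varphi$, consider

$$\mathbb E[\varphi(x_t')-\varphi(x_t)\mid S_n],\qquad \mathbb E[U'\varphi(x_t')-U\varphi(x_t)\mid S_n].$$

These functions of $S_n$ do not depend on $q$, by sufficiency. They have mean zero under every $q\in\mathcal Q_G$, by unbiasedness.

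The natural statistic of an exponential family is complete when its parameter set contains an open set (Lehmann and Romano, 2005, Theorem 4.3.1). Our classes contain $q_\theta\propto e^{\theta\cdot f}$ for an open set of $\theta$. In the polynomial case, take a neighbourhood of the potential $-\sum_uz_u^k$. Every member of the class is absolutely continuous with respect to these laws. Thus both functions vanish almost surely.

It follows that $(x_t',S_n)$ has the law of $(x_t,S_n)$, and that $\mathbb E[U'\mid x_t',S_n]=v_t^{\hat q}(x_t')$. Jensen's inequality finishes the proof. ∎

### A.3 Proof of the Dimension-Free Rate (Theorem 2)

In the polynomial case, $H$ denotes differential entropy.

**Lemma 1.** *There are $m_0,C_0$ such that every $B$-regular field satisfies*

$$\Big|H(S_m)-\frac p2\log m\Big|\le C_0\,p\qquad(m\ge m_0).$$

*Proof.* Each coordinate of $S_m$ has variance at most $Cm$. An integer-valued or continuous variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$. Subadditivity gives the upper bound.

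For the lower bound, let $S^{(u)}$ collect the $p_u$ coordinates of $S_m$ whose features have largest site $u$. The vectors $S^{(1)},\dots,S^{(u-1)}$ are functions of $\mathbf X_{-u}=(X^i_{-u})_{i\le m}$. By the chain rule,

$$H(S_m)\ge\sum_uH(S^{(u)}\mid\mathbf X_{-u}).$$

Since $\sum_up_u=p\ge d$, it suffices to prove

$$H(S^{(u)}\mid\mathbf X_{-u})\ge\frac{p_u}2\log m-C. \tag{4}$$

Given $\mathbf X_{-u}$, the variables $X^1_u,\dots,X^m_u$ are independent.

**Finite alphabets.** Regularity bounds every single-site conditional probability below by a constant $\kappa>0$.

A *type* is a pair $(D,b)$, where $D$ is a possibly empty clique of neighbours of $u$ smaller than $u$, and $b\in(\mathcal A\setminus\{o\})^D$. A reference has this type if it equals $b$ on $D$ and $o$ on the other smaller neighbours. There are $p_u/(a-1)$ types, each of probability at least $\kappa^\Delta$.

Condition also on $X^i_u$ for all references without a type. For $s\ne o$, let $N_{D,b,s}$ count the references of type $(D,b)$ with $X^i_u=s$. The coordinate of $S^{(u)}$ indexed by $(D,b,s)$ is a constant plus the sum of $N_{D',b',s}$ over all types extending $(D,b)$. This system is unitriangular. Hence $S^{(u)}$ and $N$ have the same conditional entropy.

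The count vectors of different types are conditionally independent. If $\pi_s\ge\kappa$ for all $s$, $\omega_o=0$, and $|\omega_s|\le\pi$, then

$$\Big|\sum_s\pi_se^{\mathrm i\omega_s}\Big|^2\le1-2\kappa^2\sum_{s\ne o}(1-\cos\omega_s)\le e^{-c\|\omega\|^2}.$$

By Fourier inversion, the count vector of a type with $R$ references has no atom heavier than $C(R+1)^{-(a-1)/2}$. Its entropy is therefore at least $\frac{a-1}2\log(R+1)-C$.

The number $R$ is binomial with success probability at least $\kappa^\Delta$, so

$$\mathbb E\log(R+1)\ge-\log\mathbb E\frac1{R+1}\ge\log(m\kappa^\Delta).$$

Summing over types proves (4).

**Polynomial fields.** Let $M_j(z_{-j})$ be the supremum of the conditional density of $z_j$. That density vanishes at infinity, so its supremum is at most half its total variation. Hence

$$\mathbb EM_j\le\tfrac12\,\mathbb E|\partial_j(\theta\cdot f)|\le C. \tag{5}$$

In particular, $H(z_j\mid z_{-j})\ge-\mathbb E\log M_j\ge-C$.

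Write $s=p_u$, and let $g=(g_1,\dots,g_s)$ be the features with largest site $u$. For a block of $s$ references, consider the map

$$\Phi:(X_u^1,\dots,X_u^s)\longmapsto\sum_{i\le s}g(X^i)\in\mathbb R^s.$$

Its Jacobian determinant is $P=\det[\partial_ug_j(X^i)]_{i,j}$. The functions $\partial_ug_j$ are nonzero multiples of distinct monomials, so they are linearly independent. Thus $P$ is a nonzero polynomial in the entries of the block. It has integer coefficients and degree at most $ks$.

We claim that $\mathbb E\log|P|\ge-C$. Choose one scalar entry $\xi$ and factor $P=P_1\prod_l(\xi-\zeta_l)$, where the leading coefficient $P_1$ and the complex roots $\zeta_l$ depend only on the other entries. A real variable with density at most $M$ satisfies $\mathbb E\log|\xi-\zeta|\ge-\log(2eM)$ for every $\zeta\in\mathbb C$. By (5), each linear factor therefore contributes at least $-C$. Repeat with $P_1$. After removing at most $ks$ linear factors, a nonzero integer remains. This proves the claim.

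By Bézout's theorem, each value of $\Phi$ has at most $k^s$ preimages at which $P\ne0$. The change-of-variables formula gives

$$H(\Phi\mid\mathbf X_{-u})\ge s\,H(z_u\mid z_{-u})+\mathbb E\log|P|-s\log k\ge-C.$$

For $m\ge m_0:=\max_up_u$, form $K=\lfloor m/s\rfloor$ disjoint blocks. Fix $\mathbf X_{-u}$, and let $H_1,\dots,H_K$ be the conditional entropies of their sums. By the entropy power inequality, the total has entropy at least

$$\frac s2\log\sum_{l\le K}e^{2H_l/s}\ge\frac s2\log K+\frac1K\sum_{l\le K}H_l .$$

Adding the remaining independent summands cannot reduce entropy. Averaging over $\mathbf X_{-u}$ proves (4). ∎

*Proof of Theorem 2.* For $n>m_0$, independence gives $I_n=H(S_n)-H(S_{n-1})$. The sequence $I_n$ is nonincreasing, by data processing. For $n\ge2m_0$, Lemma 1 therefore yields

$$\frac n2\,I_n\le H(S_n)-H(S_{\lfloor n/2\rfloor})\le\Big(\frac12\log3+2C_0\Big)p .$$

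For a fixed integer $K\ge e^{4C_0+2}$, it also yields

$$(K-1)\,n\,I_n\ge H(S_{Kn})-H(S_n)\ge\Big(\frac12\log K-2C_0\Big)p\ge p .$$

Now apply (3) and $d\le p\le Cd$. ∎

### A.4 Misspecification and Hard Constraints (Proposition 2 and Theorem 3)

*Proof of Proposition 2.* Let $\tilde X^{1:n}$ be uniform among batches with statistic $S_n$. It is exchangeable, has marginals $\bar q$, and has the original clique counts. This proves the claim about clique marginals. Proposition 1, applied to $(\tilde X^1,S_n)$, gives unbiasedness for $\bar q$.

Resampling preserves $q'^{\otimes n}$. Superadditivity of relative entropy with respect to a product, followed by data processing, gives

$$n\,{\rm KL}(\bar q\|q')\le{\rm KL}\big({\rm Law}(\tilde X^{1:n})\,\|\,q'^{\otimes n}\big)\le n\,{\rm KL}(q\|q').$$

Let $\pi$ and $\pi'$ be the laws of $S_n$ under $q$ and $q'$. Superadditivity, applied conditionally on $S_n$, gives

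$$n\mathcal W\le n\,\mathbb E\,{\rm KL}(\hat q\|q')\le\mathbb E\log\frac1{\pi'(S_n)}=H(S_n)+{\rm KL}(\pi\|\pi').$$

The last two terms are at most $p\log(n+1)$ and $n\,{\rm KL}(q\|q')$. ∎

*Proof of Theorem 3.* Part (a) is Proposition 2 with $q'=q$.

For (b), put $m=4n$ and $\ell=\lceil8m/\log_2m\rceil$. For large $n$, we have $\ell\le n$. Identify four symbols with $\{\pm1\}^2$. On an $\ell\times\ell$ box, set $z_{ij}=(\alpha_i,\beta_j)$, using $2\ell$ independent uniform signs. This is a field: horizontal neighbours must share their first sign, and vertical neighbours their second.

Let $S^{\square}$ be the statistic of this box. Counting signs gives $H(S_n^{\square})\le2\ell n\log2$.

Arrange the signs of $m$ references in matrices $\mathsf A,\mathsf B\in\{\pm1\}^{\ell\times m}$. The single-site counts determine $\mathsf A\mathsf B^\top$. Let $b,b'$ be independent and uniform on $\{\pm1\}^m$. Since entropy dominates collision entropy,

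$$H(S_m^{\square})\ge\ell\,H(\mathsf Ab\mid\mathsf A)\ge-\ell\log\mathbb P(\mathsf Ab=\mathsf Ab').$$

A sum of $j\ge1$ independent signs vanishes with probability at most $\min(1/2,j^{-1/2})$. Split according to whether $b$ and $b'$ differ in no places, at most $\sqrt m$ places, or more. For large $n$,

$$2^m\,\mathbb P(\mathsf Ab=\mathsf Ab')\le1+(m+1)^{\sqrt m}\,2^{-\ell}+2^mm^{-\ell/4}\le2 .$$

Thus $H(S_{4n}^{\square})\ge\ell(4n-1)\log2$. Monotonicity of the entropy increments gives

$$3n\,I(X^1_{\square};S_n^{\square})\ge H(S_{4n}^{\square})-H(S_n^{\square})\ge\ell n\log2 .$$

Place at least $d/(4\ell^2)$ independent boxes in the grid, and make all other sites constant. Mutual information adds over the boxes, so $I_n\ge cd/\ell\ge c'd\log n/n$. ∎

### A.5 Proof of the Crossover Bound (Theorem 4)

Condition on $x_t$, and let $\mu$ be the posterior. Then $z^1\sim\mu$, and the other references remain independent with law $q$. Thus $(z^i)$ is a Markov chain with kernel $P=\frac1{\Delta+1}\sum_JP_J$.

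**Unbiasedness.** Fix $J$ and the current state outside $J$. Under $\mu$, the sites of $J$ are independent, with laws $\mu_u\propto q_uw_u$, where $q_u=q(\cdot\mid z_{\partial u})$.

Condition on the new reference outside $J$. This determines the set $A\subseteq J$ of matching sites. The proposed values at those sites are independent, with laws $q_u$. Each therefore moves with the kernel

$$K_u(b,b')=\frac{q_u(b')w_u(b')}{w_u(b)+w_u(b')},\qquad b'\ne b .$$

This kernel is reversible for $\mu_u$. Hence $P_J=\mathbb E_A\bigotimes_{u\in A}K_u$ is reversible for $\mu$. Every $z^i$ has law $\mu$, which proves unbiasedness.

**One independent set.** We have $K_u(b,b')\ge\kappa\mu_u(b')$. For $b\ne b'$, this follows from $\sum_sq_u(s)w_u(s)\ge\kappa(w_u(b)+w_u(b'))$. On the diagonal, it follows from $K_u(b,b)\ge q_u(b)$. So the nontrivial eigenvalues of $K_u$ have modulus at most $1-\kappa$.

Also, $\mathbb P(u\in A)\ge\kappa^\Delta$. Each nonconstant product of eigenfunctions of the $K_u$ thus has $P_J$-eigenvalue at most $1-\kappa^{\Delta+1}$. Writing $E_J$ for conditional expectation given $z_{-J}$, we obtain, in $L^2(\mu)$,

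$$\langle F,(1-P_J)F\rangle\ge\kappa^{\Delta+1}\|F-E_JF\|^2. \tag{6}$$

**From sites to independent sets.** Let $F$ have mean zero. List the sites as $u_1,\dots,u_d$, one independent set after another. Put

$$F_0=F,\quad F_j=E_{u_j}F_{j-1},\quad \delta_j=\|F_j-F_{j-1}\|,\quad D=\sum_j\delta_j^2=\|F\|^2-\|F_d\|^2 .$$

The norm $\|(1-E_u)F_j\|$ is zero just after $u$ is updated. Updates at non-neighbours commute with $E_u$ and cannot increase it. An update at a neighbour $u_j$ increases it by at most $\delta_j$. The Glauber gap and Cauchy–Schwarz give

$$\gamma\|F_d\|^2\le\sum_u\|(1-E_u)F_d\|^2\le\Delta^2D .$$

Hence $\|F\|^2\le(\Delta+1)^2D/\gamma$.

Let $R_J$ be the decrement of $F_j$ across the set $J$. It lies in the range of $1-E_J$, and $\sum_J\|R_J\|^2=D$. Therefore

$$D\le2\langle F,F-F_d\rangle=2\sum_J\langle F-E_JF,R_J\rangle\le2\Big(D\sum_J\|F-E_JF\|^2\Big)^{1/2}.$$

So $D\le4\sum_J\|F-E_JF\|^2$. Together with (6), this shows that $P$ has spectral gap at least

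$$g=\frac{\gamma\,\kappa^{\Delta+1}}{4(\Delta+1)^3}.$$

For a stationary reversible chain with gap at least $g\le1$, the average of $n$ successive values of $F$ has variance at most $2\operatorname{Var}(F)/(ng)$. Apply this to each coordinate of $z$, divide by $t^2$, and average over $x_t$. ∎

### A.6 Grids Without Mixing (Theorem 5)

**(a)** Let the *skeleton* consist of the sites whose row or column index is divisible by $\ell$. It has at most $2d/\ell$ sites. Its complement is a union of boxes $Q$ with $|Q\cup\partial Q|\le(\ell+1)^2$.

Let $\Sigma$ record the skeletons of all references. Let $N_Q$ be the multiset of their patterns on $Q\cup\partial Q$. Apply Proposition 1 with $x_0=X^1$ and $S=(\Sigma,(N_Q)_Q)$.

Given $\Sigma$, all box interiors are independent, and the law of an interior depends only on its box and boundary. Given $S$, the patches $X^1_Q$ are therefore independent. Each is uniform on the multiset $\{X^i_Q:X^i_{\partial Q}=X^1_{\partial Q}\}$.

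The resulting target is CFM on the skeleton. In each box, it is StableVM restricted to that box and to the references with matching boundary. It does not depend on $q$ and takes $O(nd)$ operations.

Conditional independence and exchangeability of the references give $n\,I(X_Q^1;N_Q\mid\Sigma)\le H(N_Q)$. Hence

$$\mathcal W=I(X^1;\Sigma)+\sum_QI(X^1_Q;N_Q\mid\Sigma)\le\frac{2d\log a}\ell+\frac{d\,a^{(\ell+1)^2}\log(n+1)}n .$$

Choose $\ell=\max\{1,\lfloor(\frac12\log_an)^{1/2}\rfloor-1\}$.

**(b)** The following problem is complete for $\mathsf{SZK}$ (Goldreich and Vadhan, 1999): given two circuits whose output entropies on uniform inputs differ by at least one bit, decide which entropy is larger. It thus suffices to estimate $H(F(\omega))$ to within $0.3$ nats, for a circuit $F$ and uniform $\omega$.

Fix a deterministic Turing machine that reads $(F,\omega)$, computes $F(\omega)$, erases everything else, returns its head, and idles. Let $T$ be a polynomial bound on its time and space, which we may take large.

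Pad its tableau with blanks to a square of side $T+T^6$. At each site, record the cell and its two horizontal neighbours. Validity is then a nearest-neighbour constraint over a fixed alphabet $\{1,\dots,a\}$. The tableau $z$ for uniform $\omega$ is a field on the grid, and we can sample it efficiently.

Only $O(T^2)$ sites in the first $T$ rows vary. The last $T^6$ rows repeat one row $Z$, which is in bijection with $F(\omega)$. Take $\Lambda=T^{-3}$. Then $I(z;Y_\Lambda\mid Z)=O(\Lambda T^2)=o(1)$.

Averaging the repeated rows gives signal-to-noise ratio $T^3$ at each site. Rounding therefore recovers $Z$ except with probability $O(Te^{-T^3/8})$. By Fano's inequality and I-MMSE,

$$H(F(\omega))=I(z;Y_\Lambda)+o(1)=\frac12\int_0^\Lambda\big(\mathbb E\|z\|^2-\mathbb E\|m\|^2\big)\,d\lambda+o(1).$$

Let $\hat m$ be $x_t-tU$ clipped to $[1,a]^d$. Then $\int_0^\infty\mathbb E\|\hat m-m\|^2d\lambda\le2\mathcal W$. Replacing $m$ by $\hat m$ changes the right side by at most $a\sqrt{2d\Lambda\mathcal W}$, which is $o(1)$ for a polynomial choice of $n$. The random variables in the new integrand are polynomially bounded. Monte Carlo sampling thus estimates the entropy in polynomial time. ∎

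### A.7 Signed Recombination (Theorem 6)

Form $x_t$ from $X^1$, and normalize each $w_j$ to have maximum $1$ on $[-1,1]$. We construct $\hat m$ and return $U=(x_t-\hat m)/t$.

Put $\ell=\lceil\log^2n\rceil$. For a site $u$, consider the window from $L=u-\ell$ to $R=u+\ell$. Use the CFM value $\hat m_u=X_u^1$ in any of the following cases:

- The window is not contained in $[2,d-1]$.
- Some site $j$ in the window has $|x_{t,j}|>1+2\sqrt{\log n}$.
- The number $n$ is too small for the sample splitting below.

This choice depends on the data only through $x_t$, so it introduces no bias. We now treat the remaining sites.

**Step 1: a determinant with posterior mean zero.** For a function $g$ of one variable, define

$$P_j=\mathbb E[\phi(z_{j-1})\phi(z_j)^\top],\qquad P_j[g]=\mathbb E[\phi(z_{j-1})g(z_j)\phi(z_{j+1})^\top],$$

and put $K_j[g]=\operatorname{adj}(P_j)P_j[g]$.

Let $D_j[g]$ be diagonal with entries $\mathbb E[g(z_j)\mid h_j=h]$. Let $A_j=O_{j-1}^\top\operatorname{diag}({\rm Law}(h_{j-1}))T_{j-1}$. The Markov property gives

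$$P_j=A_jO_j,\qquad P_j[g]=A_jD_j[g]T_jO_{j+1}.$$

For a product function $g=\prod_{j=L}^Rg_j(z_j)$, define the ordered products

$$K[g]=\prod_{j=L}^RK_j[w_jg_j],\qquad M[g]=\prod_{j=L}^RD_j[w_jg_j]T_j .$$

If all $P_j$ are invertible, the first product telescopes:

$$K[g]=\sigma\,O_L^{-1}M[g]\,O_{R+1},\qquad \sigma=\prod_{j=L}^R\det P_j. \tag{7}$$

Summing out the sites beyond the window gives $\mathbb E[g(X^1)\mid x_t]=\alpha^\top M[g]\alpha'$, for vectors $\alpha,\alpha'$ independent of $g$. By (7), this posterior mean is a fixed linear functional of $K[g]$.

Put $N=r^2$. For a number $b\in[-1,1]$, let $g^0(z)=z_u-b$. Let $g^1,\dots,g^N$ enumerate the functions

$$\frac{\phi_s(z_L)\,\phi_{s'}(z_R)}{w_L(z_L)\,w_R(z_R)},\qquad 1\le s,s'\le r .$$

View each $K[g^l]$ as a column of length $N$, and set

$$\mathcal D(z)=\det\begin{pmatrix}g^0(z)&\cdots&g^N(z)\\K[g^0]&\cdots&K[g^N]\end{pmatrix}.$$

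The posterior mean of the first row is a linear combination of the other rows. Hence

$$\mathbb E[\mathcal D(X^1)\mid x_t]=0. \tag{8}$$

This identity extends to singular models. Mix their initial, transition and emission laws with those of a nonsingular model, which exists because the components of $\phi$ are independent. Each $\det P_j$ is a nonzero polynomial in the mixing weight, and (8) passes to the limit by continuity.

**Step 2: the rule.** Estimate $P_j[g]$, and each row of $P_j$, by averages over separate batches of references. Use new batches for every factor of every column. Multilinearity makes the resulting estimates of $K[g]$ and $\mathcal D(z)$ unbiased. There are $O(\ell)$ batches, so each can have size at least $cn/\ell$.

Split $X^2,\dots,X^n$ into two halves. Use the first half to compute two numbers.

- Let $b$ be $\langle\hat K[z_u],\hat K[1]\rangle/\|\hat K[1]\|^2$, clipped to $[-1,1]$, with $0/0=0$.
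- Let $\hat D$ estimate $D=\det(K[g^1],\dots,K[g^N])$. Set $\hat c=1/\hat D$ if $|\hat D|\ge e^{-\log^3n}$, and $\hat c=0$ otherwise.

Use the second half to form $\hat{\mathcal D}$ with this value of $b$, and set

$$\hat m_u=X_u^1-\hat c\,\hat{\mathcal D}(X^1).$$

Given $x_t$ and the first half, $X^1$ has the posterior law and is independent of the second half. So (8) proves unbiasedness on $\mathcal H_r$. Each site reads at most three coordinates of each of $X^2,\dots,X^n$, which gives the running time.

**Step 3: the size of the columns.** Assume the model is $\kappa$-conditioned and $t\ge t_0$. Throughout the window, $w_j\ge1/\Gamma$, where $\Gamma=e^{C\sqrt{\log n}}$. Put

$$Z=T_L\prod_{L<j<R}D_j[w_j]T_j,\qquad \zeta=|\sigma|\,\|Z\| .$$

This nonnegative product begins and ends with transition matrices. Its entries are therefore within a factor $\kappa^{-2}$ of one another. Indexing coefficients by the pairs $(s,s')$, we have

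$$\sum_{l=1}^N\beta_lM[g^l]=\big((O_L\beta O_R^\top)\circ Z\big)T_R,$$

where $\circ$ is the entrywise product. By (7), all singular values of $(K[g^1],\dots,K[g^N])$ lie between $c\zeta$ and $C\zeta$. Consequently,

$$|D|\ge c\zeta^N\ge e^{-C\log^{5/2}n},$$

since $\zeta\ge(c/\Gamma)^{2\ell+1}$. Also, $M[1]=D_L[w_L]ZD_R[w_R]T_R$ gives

$$c\zeta/\Gamma^2\le\|K[1]\|\le C\zeta. \tag{9}$$

Given $x_t$ and $h_R$, the hidden transitions before $R$ have the form $T_j(h,h')\psi(h')/\sum_sT_j(h,s)\psi(s)$ for some $\psi\ge0$. Every row dominates $\kappa\psi/\sum_s\psi(s)$. Each step thus contracts total variation by a factor $1-\kappa$. The same argument applies backwards, given $h_L$. Therefore

$$\big|\mathbb E[X_u^1\mid x_t,h_L,h_R]-m_u\big|\le4(1-\kappa)^\ell .$$

Passing from $M[1]$ to $M[z_u-m_u]$ multiplies each entry of $Z$ by the corresponding conditional difference. Hence

$$\|K[z_u-m_u]\|\le C(1-\kappa)^\ell\zeta. \tag{10}$$

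**Step 4: estimation error.** Put $\delta=n^{-1/2}\log^4n$. All averaged variables are bounded by $2$. Apply Hoeffding's inequality given $x_t$, and also given the first half when treating the second. Except with probability $e^{-c\log^6n}$, all batch averages for site $u$ have error at most $\delta$.

On this event, each estimated factor can be written as

$$\det(P_j)\,O_j^{-1}\big(D_j[w_jg_j]T_j+E_j\big)O_{j+1},\qquad |E_j|\le C\Gamma\delta\,D_j[w_j]T_j\ \text{ entrywise}.$$

For each function $g$ that we use, $g_j=1$ at all but at most two sites. At those sites, $|D_j[w_jg_j]|\le2\Gamma D_j[w_j]$. Expanding the product bounds the error in $M[g]$ entrywise by

$$4\Gamma^2\big((1+C\Gamma\delta)^{2\ell+1}-1\big)M[1].$$

Thus each estimated column has error at most $\eta\zeta$, where $\eta=n^{-1/2+o(1)}$. From here on, powers of $\Gamma$ are absorbed into $\eta$.

By (9) and (10), $|b-m_u|\le\eta$ and $\|\hat K[g^0]\|\le\eta\zeta$. By Step 3, the truncation in $\hat c$ is inactive for large $n$, and $\hat c=(1+O(\eta))/D$.

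Expand $\hat{\mathcal D}$ along its first row. The cofactor of $g^0$ is $(1+O(\eta))D$. Every other cofactor contains the column $\hat K[g^0]$, and so is $O(\eta)|D|$. Since $|g^l|\le\Gamma^2$ for $l\ge1$,

$$\hat m_u=X_u^1-(1+O(\eta))(X_u^1-b)+O(\eta)=m_u+O(\eta).$$

On the exceptional event, we still have $|\hat m_u|\le e^{O(\log^3n)}$, so its contribution to the second moment is negligible.

Finally, the expected number of sites using CFM is $O(\ell+d\ell/n^2)$, and each contributes at most $4$. For $d\ge n$, summing over sites and dividing by $t^2$ gives $\mathcal V(t)\le d\,n^{-1+o(1)}$. ∎

### A.8 Necessity of the Assumptions (Theorem 7)

For $z\in[-1,1]^d$ and $s\in[0,1]$, the law $q_s=(1-s)q+s\delta_z$ is a hidden Markov model with a constant binary state. It is also a Markov chain, since each coordinate almost surely reveals the mixture component.

Put $\hat m=x_t-tU$, and let $m$ be the posterior mean under $q$. For a bounded vector field $\varphi$, unbiasedness at $q_s$ gives

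$$\mathbb E_{q_s^{\otimes n}}\big[(\hat m-m(x_t))\cdot\varphi(x_t)\big]=s\,\mathbb E\big[(z-m(x_t))\cdot\varphi(x_t)\mid x_0=z\big].$$

On the right, $x_t$ is the ordinary interpolant. The left side is a polynomial in $s$ that vanishes at zero. Its linear coefficient is

$$\sum_i\mathbb E\big[(\hat m-m(x_t))\cdot\varphi(x_t)\mid X^i=z\big].$$

Put $\rho=(1-t)/6$ and $A=\{(z,y):z\cdot y\ge\rho d,\ \|y\|\le2\sqrt d\}$. Choose $\varphi(y)=z\,\mathbf 1_A(z,y)$, equate the linear coefficients, and integrate over $z\sim q$. With $\Xi=\sum_iX^i\mathbf 1_A(X^i,x_t)$, this gives

$$\mathbb E[(\hat m-m)\cdot\Xi]=\mathbb E\big[(x_0-m)\cdot x_0\,\mathbf 1_A(x_0,x_t)\big]. \tag{11}$$

By the law of large numbers, $\mathbb P((x_0,x_t)\in A)\to1$. The right side of (11) is therefore $\mathbb E\|x_0-m\|^2-o(d)\ge cd$.

By Hoeffding's inequality, all distinct references satisfy $X^i\cdot X^j\le\rho^2d/8$, except with probability $n^2e^{-\rho^4d/128}$. On this event, the number $K$ of nonzero indicators in $\Xi$ satisfies

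$$(K\rho d)^2\le4d\,\|\Xi\|^2\le4d\,(Kd+K^2\rho^2d/8).$$

Hence $K\le8/\rho^2$. In all cases, $\|\Xi\|^2\le n^2d$. It follows that $\mathbb E\|\Xi\|^2\le Cd$ when $n\le e^{c_td}$ and $c_t$ is small enough.

Applying Cauchy–Schwarz to (11) gives $t^2\mathcal V(t)=\mathbb E\|\hat m-m\|^2\ge cd$. ∎
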